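# The likelihood ratio test of symmetry for a log-concave density with unknown center

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test of the hypothesis that a univariate log-concave density is symmetric about an unknown point. For a class of smooth densities with strictly concave logarithm, which contains the Gaussian and logistic laws, we prove that the log-likelihood ratio is asymptotically normal under the hypothesis. Its centering and its asymptotic variance are universal multiples of $n^{1/5}$ times one affine invariant of the density. In the same class, we obtain a central limit theorem for the maximized log-likelihood of the ordinary log-concave maximum likelihood estimator (MLE), and the limiting constant of the Hellinger error with and without the symmetry constraint. We also calibrate the test by sign changes, with no bandwidth or truncation. The calibrated test controls the level in finite samples under every symmetric distribution. In the smooth class it is asymptotically exact, and we compute its power against smooth, compactly supported perturbations of size $n^{-9/20}$ that are orthogonal to the location score.

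## 1 Introduction

Let $\mathcal{LC}$ be the class of upper semicontinuous log-concave densities on $\mathbb R$. This paper is about testing, within $\mathcal{LC}$, the symmetric location model
$$
\mathcal{SLC}=\{g(\cdot-\theta):\ \theta\in\mathbb R,\ g\in\mathcal{LC},\ g(x)=g(-x)\}.\tag{1}
$$
Symmetry is what allows $\theta$ to be estimated as accurately as if $g$ were known (Stein, 1956; Stone, 1975). Log-concavity allows this to be done with little tuning (Laha, 2021) and, up to constants, in finite samples (Wang and Gao, 2026). A user of these methods needs a way to check the symmetry.

There is a canonical statistic for this purpose. The MLE exists in $\mathcal{LC}$ (Pal, Woodroofe and Meyer, 2007), and Laha (2021) proved that it exists in (1). The likelihood ratio is therefore well defined and free of tuning parameters. To our knowledge, its null distribution has not been determined.

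The difficulty is that the statistic depends on the error of the MLEs over the whole line. The relevant distribution theory is local. It gives pointwise limits (Balabdaoui, Rufibach and Wellner, 2009; Doss and Wellner, 2019a) and the limit of the likelihood ratio for the mode (Doss and Wellner, 2019b). For the global error, the known results give orders of magnitude. The Hellinger error is $O_p(n^{-2/5})$ in $\mathcal{LC}$ (Doss and Wellner, 2016; Kim and Samworth, 2016) and in $\mathcal{SLC}$ (Laha, 2021).

The closest global limit theorems concern monotone functions. See Groeneboom, Hooghiemstra and Lopuhaä (1999) and Durot (2007) for estimation errors, and Durot, Groeneboom and Lopuhaä (2013) for tests. Those proofs rest on an explicit formula for the inverse of the estimator. No such formula is available for the limit process of convex estimation constructed by Groeneboom, Jongbloed and Wellner (2001).

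Under a smoothness and curvature assumption, we show that the log-likelihood ratio for symmetry is asymptotically normal. Its limit theory depends on the true density $f_0$ only through the number
$$
N_n=A(f_0)\,n^{1/5},\qquad A(f_0)=\int_{\mathbb R}\big\{f_0\,[(\log f_0)'']^2\big\}^{1/5}dx.\tag{2}
$$
This is a Wilks phenomenon with growing degrees of freedom, comparable to the one found by Fan, Zhang and Zhang (2001) for smoothing methods. Here the degrees of freedom are set by the shape constraint, and no bandwidth is chosen. We then turn the theorem into a test that does not require knowledge of $A(f_0)$.

The proof compares the values of optimization problems, and uses neither the knots of the MLE nor any mixing property. As in the monotone case, we begin with a strong approximation. A change of variables then reduces the likelihood to one stationary white noise problem. We show that the value of this problem is almost additive over intervals, because a function with second derivative bounded above can be damped to zero near a given point at small cost. Comparing a functional with a version pinned at the boundary is a standard device for Euclidean functionals (Yukich, 1998). Deducing normality by repeated halving is familiar from the range of a random walk (Le Gall, 1986).

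### 1.1 Notation and terminology

The Hellinger distance is given by $H^2(f_1,f_2)=\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2$. For a continuous function $D$, the inequality $D''\le k$ is meant in the sense of distributions, and $D'$ is a one-sided derivative. Integrals against a continuous path are Riemann–Stieltjes integrals. The positive constants $c$ and $C$ may change at each occurrence. They may depend on fixed objects such as $f_0$, but not on $n$ or on the length of a time interval.

### 1.2 Problem set up

For $x\in\mathbb R^n$, put
$$
\ell(x)=\sup_{f\in\mathcal{LC}}\sum_{i=1}^n\log f(x_i),\qquad \ell^s(x)=\sup_{f\in\mathcal{SLC}}\sum_{i=1}^n\log f(x_i).
$$
Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from $f_0$. For $n\ge2$, both suprema at $X$ are almost surely attained, and we denote maximizers by $\hat f_n$ and $\hat f^s_n$. Our results hold for any choice of $\hat f_n^s$. We write
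$$
\Lambda_n=\ell(X)-\ell^s(X),\qquad \ell_0=\sum_{i=1}^n\log f_0(X_i).
$$

Section 2 contains the limit theorems, Section 3 the calibration, and Section 4 a discussion. All proofs are in the appendix.

## 2 The likelihood ratio statistic

The constants in our theorems come from a white noise problem. For a compact interval $E$, let $\mathcal C(E)$ consist of the functions $D$ that satisfy $D''\le1$ on $\mathbb R$ and vanish outside $E$. For a continuous path $W$, define
$$
K_E(D;W)=\int_E D\,dW-\frac12\int_E D^2\,dt,\qquad L_E(W)=\max_{D\in\mathcal C(E)}K_E(D;W).
$$
We write $K_T$ and $L_T$ when $E=[0,T]$. Let $U,V,V'$ be independent standard Brownian motions, and set
$$
\Psi_T(U,V)=L_T\Big(\frac{U+V}{\sqrt2}\Big)+L_T\Big(\frac{U-V}{\sqrt2}\Big).
$$

**Proposition 1.** *The following limits as $T\to\infty$ exist and lie in $(0,\infty)$:*
$$
\mu=\lim\frac{\mathbb E\,L_T(U)}{T},\qquad \sigma^2=\lim\frac{\operatorname{Var}L_T(U)}{T},
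$$
$$
\sigma_\Lambda^2=\lim\frac{\operatorname{Var}\{\Psi_T(U,V)-2L_T(U/\sqrt2)\}}{2T},\qquad \gamma^2=\lim\frac{\operatorname{Var}\{\Psi_T(U,V)-\Psi_T(U,V')\}}{4T}.
$$

### 2.1 Main result

**Assumption 1.** The function $\psi=\log f_0$ is four times continuously differentiable on $\mathbb R$. For some constant $C$, its curvature $\kappa=-\psi''$ satisfies $0<\kappa\le C$ and $|\kappa'|+|\kappa''|\le C\kappa$.

The curvature may tend to zero in the tails. The Gaussian, logistic and hyperbolic secant densities satisfy the assumption. The Laplace density and compactly supported densities do not. The functional $A(f_0)$ in (2) is finite and invariant under changes of location and scale. It equals $\sqrt5\,(2\pi)^{2/5}$ for a Gaussian density.

**Theorem 1.** *Suppose $f_0$ satisfies Assumption 1.*

*(A) Whether or not $f_0$ is symmetric,*
$$
\frac{\ell(X)-\ell_0-\mu N_n}{\sqrt{N_n}}\to_d \mathcal N(0,\sigma^2).
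$$

*(B) If $f_0\in\mathcal{SLC}$, then*
$$
\frac{\ell^s(X)-\ell_0-2^{-4/5}\mu N_n}{\sqrt{N_n}}\to_d \mathcal N(0,2^{-4/5}\sigma^2)
$$
*and*
$$
\frac{\Lambda_n-(1-2^{-4/5})\mu N_n}{\sqrt{N_n}}\to_d \mathcal N(0,\sigma_\Lambda^2).\tag{3}
$$

The proof also identifies the constant in the Hellinger rates quoted in the introduction.

**Theorem 2.** *Under Assumption 1,*
$$
n^{4/5}H^2(\hat f_n,f_0)\to_p\tfrac{3}{20}\,\mu A(f_0).
$$
*If in addition $f_0\in\mathcal{SLC}$, then*
$$
(2n)^{4/5}H^2(\hat f^s_n,f_0)\to_p\tfrac{3}{20}\,\mu A(f_0).
$$

For these densities, knowing that $f_0$ is symmetric is therefore worth exactly a doubling of the sample size, to first order, even though the center is unknown.

## 3 Calibration by sign changes

To use (3) directly, one would have to estimate $A(f_0)$ with error $o_p(n^{-1/10})$. The following construction avoids this.

For signs $\varepsilon\in\{-1,1\}^n$, let $X(\varepsilon,\theta)$ have coordinates $\theta+\varepsilon_i(X_i-\theta)$. The likelihood of a density symmetric about $\theta$ is unchanged by these reflections. If the center were known, a randomization test based on the likelihood ratio would thus compare $\ell(X)$ with $\ell(X(\varepsilon,\theta))$. We maximize the latter over the center.

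Fix an integer $B\ge1$. Draw $\varepsilon^1,\dots,\varepsilon^B$ uniformly, independently of each other and of the data, and define
$$
\ell_j^*=\sup_{\theta\in\mathbb R}\ell\big(X(\varepsilon^j,\theta)\big),\qquad p_n=\frac{1+\#\{j:\ell^*_j\ge\ell(X)\}}{B+1}.
$$
The test rejects symmetry when $p_n\le\alpha$.

Resampling from symmetrized data is an established way to test symmetry (Arcones and Giné, 1991). Maximizing over a nuisance parameter is a standard way to keep a Monte Carlo test valid (Dufour, 2006), and it gives part (A) below. Part (B) shows that under Assumption 1 this maximization does not make the test conservative in the limit.

**Theorem 3.**

*(A) If the $X_i$ are i.i.d. from any distribution symmetric about some point, then $P(p_n\le\alpha)\le\alpha$ for all $n$ and all $\alpha\in(0,1)$.*

*(B) Let $f_0$ be even and satisfy Assumption 1. Let $s$ be odd, twice continuously differentiable and compactly supported, with $\int sf_0'=0$. Suppose the $X_i$ are i.i.d. with density $f_0(1+n^{-9/20}s)$, and put*
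$$
\eta=\frac{\int s^2f_0}{2\sqrt{A(f_0)}}.
$$
*Then (3) holds with limit $\mathcal N(\eta,\sigma_\Lambda^2)$, and*
$$
p_n\to_d\frac{1+\#\{1\le j\le B:\ Z_j\ge Z_0+\eta/\gamma\}}{B+1},
$$
*where $Z_0,\dots,Z_B$ are independent standard normal variables. In particular, if $s=0$ and $\alpha(B+1)$ is an integer, the rejection probability tends to $\alpha$.*

*(C) Suppose the $X_i$ are i.i.d. from arbitrary densities $f_n\in\mathcal{LC}$ with $n^{2/5}\inf_\theta H(f_n,f_n(2\theta-\cdot))\to\infty$. Then $P\{p_n=1/(B+1)\}\to1$.*

The condition $\int sf_0'=0$ removes the part of the perturbation that only moves the center. As $B\to\infty$, the limiting power in (B) tends to $\Phi(\eta/\gamma-\Phi^{-1}(1-\alpha))$, where $\Phi$ is the standard normal distribution function. Conditioning on $U$ in Proposition 1 shows that $\gamma\le\sigma_\Lambda$. Hence this power is at least that of the test which uses (3) with the true $A(f_0)$.

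## 4 Discussion

For smooth densities with strictly concave logarithm, the log-concave likelihood ratios studied here have a Gaussian limit theory governed by the single number $N_n$. Because $N_n$ grows slowly, we recommend the calibration of Section 3 over the normal approximation.

Several questions remain open. We have no closed forms for the constants in Proposition 1. Densities with a piecewise linear logarithm need a different theory, although parts (A) and (C) of Theorem 3 cover them. Theorem 2 does not describe the fluctuations of the Hellinger error. Finally, we do not claim that the uniform separation $n^{-2/5}$ in Theorem 3(C) is minimax. Binning methods reach roughly $n^{-4/9}$ in total variation for the related two-sample problem (Diakonikolas, Kane and Nikishkin, 2015).

# Appendix

Appendices A, B and C prove the three theorems. Appendix D treats the white noise problem and does not depend on them. Appendix E collects three technical facts. We first fix the notation for Appendices A–C.

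Translate so that the mode of $f_0$ is $0$. Write $g=e^\psi$ for $f_0$ and $G$ for its law. Put $\delta=n^{-9/20}$ and $g_n=g(1+\delta s)$, where either $s=0$ or $g$ and $s$ are as in Theorem 3(B). The density $g_n$ is log-concave for large $n$.

The symbol $r_n$ stands for any term that is $o_p(n^{1/10})$, and $\tilde O_p(n^\beta)$ means $O_p(n^{\beta+\epsilon})$ for every $\epsilon>0$. Asymptotic inequalities between random quantities are asserted with probability tending to one.

**The central interval.** Let
$$
I=[-b_-,b_+]=\{g\ge n^{-8/15}\},\qquad \|\Delta\|_n^2=n\int_I\Delta^2g.
$$
Since $|\psi'|\ge c$ outside $[-1,1]$, we have
$$
b_\pm=O(\log n),\qquad nG(I^c)=O(n^{7/15}),\qquad \int_{I^c}(ng)^{1/5}=O(n^{7/75}).
$$
Since $\kappa\le C$, we also have $\psi'^2\le C\{\psi(0)-\psi\}$. Hence, within distance $2$ of $I$,
$$
|\psi'|\le C\sqrt{\log n},\qquad g\ge n^{-8/15-o(1)}.\tag{4}
$$

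**The change of variables.** Define
$$
\nu=(ng\kappa^2)^{1/5},\qquad \tau(x)=\int_0^x(\nu+n^{2/25}),\qquad a=\Big(\frac{\tau'}{ng}\Big)^{1/2},\qquad \omega=\frac{n^{2/25}}{\tau'}\in(0,1).
$$
On $I$ we have $ng\ge n^{7/15}$, and so $\tau'\le C(ng)^{1/5}$. It follows that, on $I$,
$$
\kappa=a\tau'^2(1-\omega)^{5/2},\qquad cn^{-1/2}\le a\le Cn^{-14/75},\qquad a\tau'\le Cn^{-7/75}.\tag{5}
$$
The lengths $T_\pm=|\tau(\pm b_\pm)|$ are both of order $n^{1/5}$, and
$$
T_++T_-=N_n+O(n^{7/75}).\tag{6}
$$
Note that $7/75<1/10$. When $g$ is even, we write $T=T_+=T_-$.

For a function $\Delta$ on $I$, define $\mathcal T_\pm\Delta$ on $[0,T_\pm]$ by
$$
(\mathcal T_\pm\Delta)(|\tau(x)|)=\Delta(x)/a(x),\qquad \pm x\ge0.
$$
Then $\|\Delta\|_n^2=\sum_\pm\int(\mathcal T_\pm\Delta)^2$.

**Admissible functions.** A sequence of random functions $\Delta=\Delta_n$ is *admissible* if $\Delta''\le\kappa$ on $I$ and
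$$
\|\Delta\|_n^2=\tilde O_p(n^{1/5}),\qquad \sup_I\frac{|\Delta|}{a}=\tilde O_p(n^{2/25}),\qquad \sup_I\frac{|\Delta'|}{a\tau'}=\tilde O_p(n^{1/25}).
$$
Admissibility is preserved by averaging, by adding a constant of order $O_p(n^{-1/2})$, and, when $g$ is even, by reflection. By (5), it implies
$$
\sup_I|\Delta|=\tilde O_p(n^{-8/75}),\qquad \sup_I|\Delta'|=o_p(1).\tag{7}
$$

**Criterion functions.** Let $Y$ be either a sample of size $n$, in which case $p=1$, or a subsample selected by fair coin tosses, in which case $p=1/2$. Put
$$
J(\Delta;Y)=\sum_i\Delta(Y_i)-pn\int(e^\Delta-1)g,
$$
$$
Q(\Delta;Y)=\sum_{Y_i\in I}\Delta(Y_i)-pn\int_I\Big(\Delta+\frac{\Delta^2}2\Big)g,\qquad R(\Delta)=pn\int_{I^c}(e^{\Delta/2}-1)^2g.
$$
If $ge^\Delta$ is a density, then $J(\Delta;Y)$ is its log-likelihood ratio against $g$. When $p=1$, normalizing $ge^\Delta$ to be a density cannot decrease $J$, because $\log u\le u-1$.

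## A Proof of Theorem 1

We use Lemmas 1–4, which are stated and proved in Section A.1. Let $z$ and $W_\pm$ be as in Lemma 2.

**First step: the unconstrained likelihood.** Lemmas 2 and 3(A) show that every admissible $\Delta$ satisfies
$$
Q(\Delta;X)\le \sum_\pm L_{T_\pm}(W_\pm)+r_n.\tag{8}
$$
Take $\Delta=\log(\hat f_n/g)$. Then $J(\Delta;X)=\ell(X)-\ell_0\ge0$. By Lemma 1(A), $\Delta$ is admissible and
$$
\ell(X)-\ell_0\le Q(\Delta;X)-R(\Delta)+r_n.\tag{9}
$$

For the lower bound, apply Lemma 3(B) on each half-line. Let $\Delta^\circ$ be the sum of the two resulting functions, minus $z$. It is admissible and equals $-z$ outside $I$. By Fact 1(B), $\psi+\Delta^\circ$ is concave. Lemmas 1(B), 2 and 3(B) give
$$
\ell(X)-\ell_0\ge J(\Delta^\circ;X)=Q(\Delta^\circ;X)+r_n\ge\sum_\pm L_{T_\pm}(W_\pm)+r_n.
$$
Therefore
$$
\ell(X)-\ell_0=\sum_\pm L_{T_\pm}(W_\pm)+r_n=Q(\Delta;X)+r_n,\qquad R(\Delta)=r_n.\tag{10}
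$$

**Second step: the symmetric likelihood.** Now let $g$ be even, and write $W_\pm=(U\pm V)/\sqrt2$. For even admissible $\Delta$, Lemma 2 becomes
$$
Q(\Delta;X)=2K_T\big(\mathcal T_+(\Delta+z);U/\sqrt2\big)+r_n.\tag{11}
$$
By Lemma 3(A), this is at most $2L_T(U/\sqrt2)+r_n$. Apply Lemma 3(B) with $W=U/\sqrt2$, extend the function evenly and subtract $z$. As in the first step, we obtain
$$
\ell^s(X)-\ell_0\ge2L_T(U/\sqrt2)+r_n.
$$

For the upper bound, let $\phi=\log\hat f^s_n$, with center $\hat\theta$, and put $\Delta=\phi-\psi$. Again Lemma 1(A) applies. Write $\Delta=\Delta_e+k$, with $\Delta_e$ even and $k$ odd. Passing to $\Delta_e$ is the geometric symmetrization of Laha (2021), taken here at the true center. The function $\Delta_e$ is admissible. The symmetry of $\phi$ about $\hat\theta$ gives
$$
k(x)=\tfrac12\{\phi(x)-\phi(x+2\hat\theta)\}.
$$
Since $k$ is odd, $k(X_i)=\varepsilon_ik(\varepsilon_iX_i)$ for any signs $\varepsilon_i$. Orthogonality of even and odd functions, followed by Lemma 4, yields
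$$
Q(\Delta;X)=Q(\Delta_e;X)+\sum_{X_i\in I}k(X_i)-\tfrac12\|k\|_n^2\le Q(\Delta_e;X)-\tfrac14\|k\|_n^2+r_n.
$$
Combining this with Lemma 1(A), (11) and the lower bound, we get
$$
\ell^s(X)-\ell_0=2L_T(U/\sqrt2)+r_n=Q(\Delta_e;X)+r_n,\qquad \|k\|_n^2+R(\Delta)=r_n.\tag{12}
$$

**Third step: asymptotic normality.** For $\lambda>0$ and a standard Brownian motion $W$, the substitution $D(t)=\lambda^{4/5}\tilde D(\lambda^{-2/5}t)$ gives
$$
L_T(\lambda W)\overset{d}{=}\lambda^2L_{\lambda^{-2/5}T}(W).\tag{13}
$$
In particular, $2L_T(U/\sqrt2)$ has the law of $L_{2^{1/5}T}(W)$.

Part (A) now follows from (6), (10), the independence of $W_+$ and $W_-$, and Lemma 7. The first assertion of (B) follows likewise from (12), since $2^{1/5}T=2^{-4/5}N_n+o(n^{1/10})$. Finally,
$$
\Lambda_n=\Psi_T(U,V)-2L_T(U/\sqrt2)+r_n,
$$
so Lemma 7 gives (3). $\square$

### A.1 Auxiliary lemmas for Theorem 1

**Lemma 1.** *Let $Y$ be a sample, or a subsample as above, from $g_n$.*

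*(A) If $ge^\Delta$ is a random element of $\mathcal{LC}$, then $J(\Delta;Y)\le O_p(n^{1/5})$. If also $J(\Delta;Y)\ge-O_p(n^{1/5})$, then $\Delta$ is admissible and $J(\Delta;Y)\le Q(\Delta;Y)-R(\Delta)+r_n$.*

*(B) If $\Delta$ is admissible and equals a constant of order $O_p(n^{-1/2})$ outside $I$, then $J(\Delta;Y)=Q(\Delta;Y)+r_n$.*

*Proof.* Let $J_E$ be $J$ with the sum and the integral restricted to $E$. For admissible $\Delta$, Taylor's formula and (7) give
$$
|J_I(\Delta)-Q(\Delta;Y)|\le C\sup_I|\Delta|\;\|\Delta\|_n^2=\tilde O_p(n^{7/75}).\tag{14}
$$
A constant of order $O_p(n^{-1/2})$ contributes $O_p(1)$ to $J_{I^c}$. This proves (B).

For (A), we use the identity
$$
J_E(\Delta)+pn\int_E(e^{\Delta/2}-1)^2g=2J_E(\Delta/2),\tag{15}
$$
in which $\psi+\Delta/2$ is again concave. Let $E$ be $\mathbb R$ or one of the two components of $I^c$. Let $M$ be the number of observations in $E$, and put $m=pnG(E)$. By (4), $m\to\infty$.

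Optimizing over an additive constant shows that $J_E(\Delta/2)$ is at most the sum of two terms. The first is the maximal log-concave log-likelihood ratio of these $M$ points against $g1_E/G(E)$. The second is
$$
M\log(M/m)-M+m\le(M-m)^2/m=O_p(1).
$$
On the tails, $g_n=g$, so Fact 2 bounds the first term by $O_p(m^{1/5})=O_p(n^{7/75})$. For $E=\mathbb R$, Fact 2 bounds it by
$$
O_p(n^{1/5})+\sum_i\log\{1+\delta s(Y_i)\}\le O_p(n^{1/5}).
$$
Thus (15) gives
$$
J_{I^c}(\Delta)+R(\Delta)\le r_n,\qquad J(\Delta;Y)+pn\int(e^{\Delta/2}-1)^2g\le O_p(n^{1/5}).
$$
In view of (14), it remains to prove admissibility when $J(\Delta;Y)\ge-O_p(n^{1/5})$.

In that case $\int(e^{\Delta/2}-1)^2g=O_p(n^{-4/5})$. By (4), the Lebesgue integral of $(e^{\Delta/2}-1)^2$ over the $2$-neighborhood of $I$ tends to zero. Every subinterval of length $1/3$ therefore contains a point where $|\Delta|\le1$. Fact 1(A) shows that $|\Delta|\le C$ on the $1$-neighborhood of $I$. There $\Delta^2\le C(e^{\Delta/2}-1)^2$, so the integral of $n\Delta^2g$ over this neighborhood is $O_p(n^{1/5})$.

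For $x\in I$, apply Fact 1(A) again with $r=n^{1/25}/\tau'(x)\le n^{-1/25}$. On $[x-r,x+r]$, the functions $g$ and $\kappa$ vary by a bounded factor. By (5), uniformly in $x$,
$$
|\Delta(x)|+r|\Delta'(x)|\le C\kappa(x)r^2+O_p(1)\Big(\frac{n^{1/5}}{ng(x)r}\Big)^{1/2}=a(x)\,O_p(n^{2/25}).
$$
These are the required pointwise bounds. $\square$

**Lemma 2.** *A sample $X$ from $g$ can be constructed jointly with a variable $z=O_p(n^{-1/2})$ and independent standard Brownian motions $W_\pm$ such that, for every admissible $\Delta$,*
$$
Q(\Delta;X)=\sum_\pm K_{T_\pm}\big(\mathcal T_\pm(\Delta+z);W_\pm\big)+\tilde O_p(1).
$$
*Suppose $g$ is even, and $X^0,\dots,X^B$ are samples from $g$ with the same absolute values and independent signs. Then the representation can be arranged for all of them at once, with a common $z$. The motions for $X^j$ are $(U\pm V_j)/\sqrt2$, where $U,V_0,\dots,V_B$ are independent standard Brownian motions.*

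*Proof.* Apply Fact 3 after the quantile transformation. Put $z=\mathbb W(1)/\sqrt n$ and $\mathbb M(x)=\sqrt n\,\mathbb W(G(-\infty,x])$. Integration by parts and (7) give
$$
Q(\Delta;X)=\int_I\Delta\,d\mathbb M-zn\int_I\Delta g-\tfrac12\|\Delta\|_n^2+\tilde O_p(1).
$$
Since $z\int_Id\mathbb M$ and $nz^2$ are $O_p(1)$, the right side equals
$$
\int_I(\Delta+z)\,d\mathbb M-\tfrac12\|\Delta+z\|_n^2+\tilde O_p(1).
$$
Define $W_+(\tau(x))=\int_0^xa\,d\mathbb M$ for $x\ge0$, and $W_-(|\tau(x)|)=\int_x^0a\,d\mathbb M$ for $x\le0$. These are independent standard Brownian motions because $a^2ng=\tau'$. The first claim follows.

For the second claim, assign to each of the $2^{B+1}$ sign patterns a subinterval of $[0,1]$ of length $2^{-B-1}$. Within it, encode $|X_i^0|$ by its distribution function. This gives one uniform sample, to which we apply Fact 3. Each count $\#\{i:0<\pm X_i^j\le x\}$ is a sum of $2^B$ increments of its counting process, so the argument above applies to every $X^j$.

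The two sides of one sample share no sign pattern, while sides of different samples share half of their patterns. The resulting jointly Brownian motions thus have correlations $0$ and $1/2$, respectively. These are the correlations of the motions $(U\pm V_j)/\sqrt2$. $\square$

We say that a function $D$ has *size* $v\ge1$ if $|D|\le v^2$ and $|D'|\le v$.

**Lemma 3.** *Let $W$ be a fixed positive multiple of a standard Brownian motion. The following statements, and their mirror images on $[-b_-,0]$, hold.*

*(A) Every admissible $\Delta$ satisfies $K_{T_+}(\mathcal T_+\Delta;W)\le L_{T_+}(W)+r_n$.*

*(B) There is an admissible $\Delta$, vanishing outside $[0,b_+]$ and satisfying $\Delta''\le\kappa$ on $\mathbb R$, such that $K_{T_+}(\mathcal T_+\Delta;W)\ge L_{T_+}(W)+r_n$.*

*Proof.* Call a positive function $h$ *slow* if $|h'|+|h''|\le(\log n)^Ch$ on $I$. Sums, products and fixed powers of slow functions are slow. By (4) and Assumption 1, the functions $g$, $\kappa$, $\tau'$, $a$ and $1-\omega=\nu/\tau'$ are slow.

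For slow $h$ and $u=h\cdot(D\circ\tau)$, the chain rule gives
$$
u''=h\tau'^2(D''+\mathcal R),\qquad \mathcal R=\Big(\frac{2h'}h+\frac{\tau''}{\tau'}\Big)\frac{D'}{\tau'}+\frac{h''}{h}\frac{D}{\tau'^2},\tag{16}
$$
where $D$ and its derivatives are taken at $\tau(x)$. Recall that $1/\tau'=\omega n^{-2/25}$. If $D$ has size $\tilde O_p(n^{1/25})$, then $|\mathcal R|\le\omega\,\tilde O_p(n^{-1/25})\le\omega$.

(A) The function $D=\mathcal T_+\Delta$ satisfies $D'=\Delta'/(a\tau')-a'D/(a\tau')$. It therefore has size $\tilde O_p(n^{1/25})$. From (16) with $h=a$, and from (5),
$$
D''\le(1-\omega)^{5/2}+\omega\le1.
$$
Lemma 6(B) gives the claim, with error $\tilde O_p(n^{2/25})$.

(B) Let $D$ attain $L_{T_+}(W)$. By Lemma 5(B), $\int D^2=\tilde O_p(n^{1/5})$, and $D$ has size $\tilde O_p(n^{1/25})$. Set
$$
\Delta=a(1-\omega)^4\,(D\circ\tau).
$$
By (16) and (5),
$$
\Delta''\le a\tau'^2(1-\omega)^4(1+\omega)\le a\tau'^2(1-\omega)^3\le\kappa.
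$$
The bounds on $D$ show that $\Delta$ is admissible.

We have $\mathcal T_+\Delta=\chi D$, where $\chi\circ\tau=(1-\omega)^4$. Moreover,
$$
\int_0^{T_+}(1-\chi)\le4\int_0^{b_+}\omega\tau'=4b_+n^{2/25},\qquad \int_0^{T_+}|\chi'|\le(\log n)^C.
$$
Lemma 6(A) completes the proof. $\square$

**Lemma 4.** *Let $g$ be even, let $X$ be a sample from $g_n$, and let $\varepsilon_i$ be i.i.d. uniform signs independent of $X$. Let $\phi$ be a random concave function and $h$ a random number, such that $\phi-\psi$ and $\phi(\cdot+h)-\psi$ are admissible. Then $k=\frac12\{\phi-\phi(\cdot+h)\}$ satisfies*
$$
\sum_{X_i\in I}\varepsilon_ik(\varepsilon_iX_i)\le\tfrac14\|k\|_n^2+r_n.
$$

*Proof.* Concavity of $\phi$ makes $k$ monotone on $I$, and $|k|\le1$ there by (7). Consider the signed measure with mass $\varepsilon_i$ at $\varepsilon_iX_i$. Its mean has density $n\delta sg$. By Fact 3, its centered version $\mathbb V$ satisfies
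$$
|\mathbb V(E)|\le C\log n\,\big\{1+\sqrt{nG(E)}\big\}
$$
for all intervals $E$.

The sets $I\cap\{\pm k>y\}$ are intervals. Integrate the last bound over $y\in(0,1)$, and use the Cauchy–Schwarz inequality with weight $1/y$ on $(1/n,1)$. This gives
$$
\Big|\int_Ik\,d\mathbb V\Big|\le C\log n\,\Big\{1+\int_0^1\sqrt{nG(I\cap\{|k|>y\})}\,dy\Big\}\le C(\log n)^{3/2}(1+\|k\|_n).
$$

It remains to bound the mean. Both $\phi$ and $\phi(\cdot+h)$ are concave and converge to $\psi$ uniformly on compact sets. Their maximizers therefore tend to zero, and so $h\to_p0$. By (7),
$$
k=-\tfrac h2\{\psi'+o_p(1)\}
$$
uniformly on compact sets. In particular, $\|k\|_n\ge c\sqrt n\,|h|$. Since $\int s\psi'g=0$,
$$
n\delta\Big|\int ksg\Big|=o_p(1)\,n\delta|h|=o_p(n^{1/20})\,\|k\|_n.
$$
The inequality $uv\le u^2+v^2/4$ finishes the proof. $\square$

## B Proof of Theorem 2

Let $\Delta=\log(\hat f_n/g)$, and put
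$$
S_1=\sum_\pm\int\mathcal T_\pm(\Delta+z)\,dW_\pm,\qquad S_2=\tfrac12\|\Delta+z\|_n^2.
$$
For each fixed $\lambda>0$, Lemma 3(A), (13) and Lemma 7 give
$$
\lambda S_1-S_2\le\mu\lambda^{8/5}N_n+o_p(N_n).
$$
By (10) and Lemma 2, equality holds at $\lambda=1$. Subtract this equality, and let $\lambda$ tend to $1$ from both sides. We obtain $S_1/N_n\to_p8\mu/5$, and hence $S_2/N_n\to_p3\mu/5$.

Since $nz^2=O_p(1)$, it follows that $\|\Delta\|_n^2/N_n\to_p6\mu/5$. By (7) and (10),
$$
nH^2(\hat f_n,g)=\tfrac18\|\Delta\|_n^2\{1+o_p(1)\}+\tfrac12R(\Delta)=\tfrac3{20}\mu N_n+o_p(N_n).
$$

For $\hat f^s_n$, apply the same argument to $\Delta_e$, using (11) and (12). The upper bound is now $2L_T(\lambda U/\sqrt2)+r_n$, so $\mu$ is replaced by $2^{-4/5}\mu$. By (12), the odd part and the tails contribute only $r_n$. $\square$

## C Proof of Theorem 3

**Part (A).** Let $\theta_0$ be the center. Given the values $|X_i-\theta_0|$, the vectors $X,X(\varepsilon^1,\theta_0),\dots,X(\varepsilon^B,\theta_0)$ are i.i.d. The rank $p$-value formed from their values of $\ell$ is therefore valid. Since $\ell_j^*\ge\ell(X(\varepsilon^j,\theta_0))$, the variable $p_n$ is at least as large.

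**Part (B).** Take $X^0,\dots,X^B$ from Lemma 2, and write $\Psi_j=\Psi_T(U,V_j)$. Construct $X$ from $X^0$ by changing the sign of each $X_i^0$, independently, with probability $\delta\max\{-s(X_i^0),0\}$. Then $X$ is a sample from $g_n$. The ratios $\varepsilon_i^j=X_i^j/X_i$, for $j\ge1$, are i.i.d. uniform signs independent of $X$. All these samples have the same value of $\ell_0$.

For even functions, $J$ and $Q$ take the same values at $X$ and $X^0$. Lemmas 1 and 4 allow sampling from $g_n$. Hence the second step of Appendix A applies, and (12) remains true.

*First step: the reflected samples.* We show that
$$
\ell_j^*-\ell_0=\Psi_j+r_n,\qquad j=1,\dots,B.\tag{17}
$$
The lower bound follows by taking $\theta=0$ and applying (10) to $X^j$.

For the upper bound, choose $\theta$ and $e^\phi\in\mathcal{LC}$ for which the log-likelihood at $X(\varepsilon^j,\theta)$ is at least $\ell^*_j-1$. Put
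$$
\Delta_+=\phi-\psi,\qquad \Delta_-=\phi(2\theta-\cdot)-\psi,
$$
and let $Y^\pm$ be the subsample of $X$ on which $\varepsilon_i^j=\pm1$. Then
$$
-1\le\ell_j^*-\ell_0-1\le J(\Delta_+;Y^+)+J(\Delta_-;Y^-).
$$
By Lemma 1(A), each term on the right is at most $O_p(n^{1/5})$. Each is thus also at least $-O_p(n^{1/5})$. The same lemma now shows that $\Delta_\pm$ are admissible, and bounds the right side by $Q(\Delta_+;Y^+)+Q(\Delta_-;Y^-)+r_n$.

Define
$$
\bar\Delta(x)=\tfrac12\{\Delta_+(x)+\Delta_-(-x)\},\qquad k(x)=\tfrac12\{\Delta_+(x)-\Delta_-(-x)\}=\tfrac12\{\phi(x)-\phi(x+2\theta)\}.
$$
Expanding the squares gives
$$
Q(\Delta_+;Y^+)+Q(\Delta_-;Y^-)=Q(\bar\Delta;X^j)+\sum_{X_i\in I}\varepsilon_i^jk(\varepsilon_i^jX_i)-\tfrac12\|k\|_n^2.
$$
By (8) and Lemma 4, this is at most $\Psi_j+r_n$. This proves (17).

*Second step: the observed sample.* Put $d_n=\frac12n^{1/10}\int s^2g=\eta\sqrt{N_n}$. We show that
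$$
\ell(X)-\ell_0=\Psi_0+d_n+r_n.\tag{18}
$$
Let $E$ be a fixed symmetric compact interval containing the support of $s$. The function
$$
x\mapsto\#\{i:X_i\le x\}-\#\{i:X_i^0\le x\}-n\delta\int_{-\infty}^xsg
$$
has mean zero and vanishes outside $E$. Only observations whose sign was changed enter it, and each sign is changed with probability $O(\delta)$. Conditioning on their number and applying the Kolmogorov–Smirnov bound shows that its supremum norm is $O_p(\sqrt{n\delta})=O_p(n^{11/40})$.

For admissible $\Delta$, apply Fact 1(A) with $r=n^{-1/5}$, then square and integrate over $E$. This gives
$$
\int_E\Delta'^2\le C\big(r^2+r^{-2}n^{-1}\|\Delta\|_n^2\big)=\tilde O_p(n^{-2/5}).
$$
Integration by parts now yields
$$
Q(\Delta;X)=Q(\Delta;X^0)+n\delta\int\Delta sg+\tilde O_p(n^{3/40}).
$$
Complete the square, and use $\delta\sum_i s(X_i^0)=O_p(n^{1/20})$. We obtain
$$
Q(\Delta;X)=Q(\Delta-\delta s;X^0)+d_n+r_n.\tag{19}
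$$
The same proof applies to bounded multiples of admissible functions.

Choose $\lambda=1+C\delta$ so that $\delta|s''|\le(\lambda-1)\kappa$. If $\Delta$ is admissible, so are $(\Delta\pm\delta s)/\lambda$. Since $Q$ is concave and vanishes at zero, every function $u$ satisfies $Q(u;Y)\le\lambda Q(u/\lambda;Y)$.

Apply Lemma 1(A), (19) and (8) to $\Delta=\log(\hat f_n/g)$. The result is
$$
\ell(X)-\ell_0\le\lambda\Psi_0+d_n+r_n.
$$
Conversely, let $\Delta^\circ$ be the function constructed for $X^0$ in the first step of Appendix A. The function $\psi+(\Delta^\circ+\delta s)/\lambda$ is concave. Lemma 1(B) and (19) give
$$
\ell(X)-\ell_0\ge\lambda^{-1}Q(\Delta^\circ+\delta s;X)+r_n\ge\lambda^{-1}(\Psi_0+d_n)+r_n.
$$
Since $\delta(\Psi_0+d_n)=o_p(1)$, (18) follows.

*Third step: the limits.* The assertion about $\Lambda_n$ follows from (12), (18) and Lemma 7. By Lemma 7 and the Cramér–Wold device, the vector $(\Psi_0-\Psi_j)_{j\le B}/\sqrt{N_n}$ has a centered Gaussian limit, and its covariances converge to those of the limit. The limiting variances are $2\gamma^2$. Exchangeability of the $\Psi_j$ forces the limiting covariances to be $\gamma^2$. Thus (17) and (18) give
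$$
\Big(\frac{\ell(X)-\ell^*_j}{\sqrt{N_n}}\Big)_{j\le B}\to_d\big(\eta+\gamma(Z_0-Z_j)\big)_{j\le B}.
$$
Because $\gamma>0$, the coordinates of the limit are almost surely nonzero. The limit of $p_n$ follows.

**Part (C).** Let $Y$ be a sample of size $m$ from $f_n$, and put $\Gamma=\ell(Y)-\sum_i\log f_n(Y_i)$. If $f\in\mathcal{LC}$ has positive likelihood, then $\sqrt{ff_n}/\{1-H^2(f,f_n)\}$ is a log-concave density. Hence
$$
\sum_i\log\frac{f}{f_n}(Y_i)\le2\Gamma-2mH^2(f,f_n).
$$
Apply this to $f$ on the subsample where $\varepsilon_i^j=1$, and to $f(2\theta-\cdot)$ on its complement. Both subsamples have size at least $n/3$ with probability tending to one. Fact 2 and the triangle inequality give
$$
\ell^*_j-\sum_i\log f_n(X_i)\le O_p(n^{1/5})-\frac n3\inf_\theta H^2\big(f_n,f_n(2\theta-\cdot)\big).
$$
The right side is negative with probability tending to one, whereas $\ell(X)\ge\sum_i\log f_n(X_i)$. $\square$

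## D Proof of Proposition 1

The limits exist and are finite by Lemma 7 below. We prove that they are positive.

Let $W$ be a standard Brownian motion. Small multiples, of either sign, of a smooth bump belong to $\mathcal C([0,1])$. Hence $L_1(W)>0$ almost surely. By Fact 1(B), $L$ is superadditive over adjacent intervals, and so $\mu\ge\mathbb E\,L_1(W)>0$.

For the variances, let $T$ and $m$ be integers. Divide $[0,T]$ into cells of length $1/m$, and let $e_1,\dots,e_{mT}$ be their indicators, normalized in $L_2$. Put
$$
S(W)=\sum_i\Big\{\Big(\int e_i\,dW\Big)^2-1\Big\},
$$
so that $\operatorname{Var}S(W)=2mT$.

Let $D$ attain $L_T(W)$, and let $\bar D$ be the step function formed by its cell averages. Fix the part of $W$ that is independent of $\int e_i\,dW$. Then $L_T(W)$ is a convex Lipschitz function of $\int e_i\,dW$, with derivative $\int e_iD$ almost everywhere. The Gaussian identity $\mathbb E[(Z^2-1)h(Z)]=\mathbb E[Zh'(Z)]$ therefore gives
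$$
\operatorname{Cov}\{L_T(W),S(W)\}=\mathbb E\int\bar D\,dW.\tag{20}
$$

We have $\int D\,dW=L_T(W)+\frac12\int D^2$ and $L_T(2W)\ge L_T(W)+\int D\,dW$. Hence, for large $T$,
$$
\mathbb E\int D\,dW\ge\mu T/2,\qquad \mathbb E\int D^2\le2\,\mathbb E\,L_T(2W)\le CT.
$$
On a cell $E$, integration by parts gives
$$
\Big|\int_E(D-\bar D)\,dW\Big|\le\frac2m\,\sup_E|D'|\;\sup_{u,v\in E}|W(u)-W(v)|.
$$
Fact 1(A) with $r=1$ shows that $\sum_E m^{-1}\sup_E|D'|^2\le C(T+\int D^2)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\Big|\int(D-\bar D)\,dW\Big|\le CTm^{-1/2},
$$
with $C$ independent of $m$. Fix $m$ so large that (20) is at least $\mu T/4$ for large $T$. Then $\operatorname{Var}L_T(W)\ge(\mu T/4)^2/(2mT)$, which proves $\sigma>0$.

For $W_\pm=(U\pm V)/\sqrt2$, we have $\mathbb E[S(V)\mid W_\pm]=S(W_\pm)/2$. Therefore
$$
\operatorname{Cov}\{\Psi_T(U,V),S(V)\}\ge\mu T/4.
$$
Subtracting a function of $(U,V')$ from $\Psi_T(U,V)$ does not change this covariance. Hence $\sigma_\Lambda>0$ and $\gamma>0$. $\square$

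### D.1 Auxiliary lemmas on the white noise problem

The functions in $\mathcal C(E)$ have Lipschitz constant at most $|E|$, so the class is compact in the uniform norm. The functional $K_E$ is continuous and strictly concave on this class. It thus has a unique maximizer, and $L_E\ge0$.

For $T\ge1$, set
$$
\xi=1+\sup\{|W(u)-W(v)|:\ u,v\in[0,T],\ |u-v|\le1\}.
$$
If $W$ is a fixed multiple of Brownian motion, every $L_q$ norm of $\xi$ is $O(\sqrt{\log(2+T)})$. Lemmas 5 and 6 hold for each continuous path $W$.

**Lemma 5.** *(A) If $D''\le1$ and $D$ has size $v$ on an interval $E\subset[0,T]$, then $K_E(D;W)\le C\xi^2(|E|+v^2)$.*

*(B) The maximizer $D$ for $L_T(W)$ satisfies $\int D^2\le C\xi^2T$ and has size $C\xi T^{1/5}$.*

*Proof.* Cut $E$ into unit intervals and at most one shorter piece. On each piece $E'$, integration by parts gives
$$
\Big|\int_{E'}D\,dW\Big|\le\xi\sup_{E'}(|D|+|D'|).
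$$
Suppose $D''\le1$ on the $1$-neighborhood $E''$ of $E'$. Then Fact 1(A) bounds the right side by
$$
C\xi\big(1+\|D\|_{L_2(E'')}\big)\le C\xi^2+\tfrac1{16}\int_{E''}D^2.
$$
In (A), all but at most three pieces have $E''\subset E$, and each exceptional piece contributes at most $2\xi v^2$. Almost every point belongs to at most four of the neighborhoods. Summing proves (A).

In (B), $D''\le1$ on all of $\mathbb R$, so there are no exceptional pieces. Thus
$$
0\le K_T(D;W)\le C\xi^2T-\tfrac14\int D^2.
$$
Fact 1(A) with $r=T^{1/5}$ then gives the bound on the size. $\square$

**Lemma 6.** *Suppose $D''\le1$ and $D$ has size $v$ on $E=[t_1,t_2]\subset[0,T]$.*

*(A) For every continuously differentiable $\chi:E\to[0,1]$,*
$$
K_E(D;W)-K_E(\chi D;W)\le C\xi^2\Big\{\int_E(1-\chi)+v^2\Big(1+\int_E|\chi'|\Big)\Big\}.
$$

*(B) $K_E(D;W)\le L_E(W)+C\xi^2v^2$.*

*Proof.* (A) Put $F(t)=K_{[t_1,t]}(D;W)$. Since $1-\chi^2\ge1-\chi$, the left side is at most $\int_E(1-\chi)\,dF$.

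By Lemma 5(A), the function $F(t)-C\xi^2t$ rises by at most $C\xi^2v^2$ over any subinterval. It is therefore the sum of its running minimum, which is nonincreasing, and a continuous function $F_1$ with $0\le F_1\le C\xi^2v^2$. Consequently,
$$
\int_E(1-\chi)\,dF\le C\xi^2\int_E(1-\chi)+\int_E(1-\chi)\,dF_1.
$$
Integrating the last term by parts proves (A).

(B) The function $\zeta(y)=y^2/(1+y^2)$ satisfies
$$
\zeta(0)=\zeta'(0)=0,\qquad |\zeta'|+|\zeta''|\le7(1-\zeta),\qquad \int_{\mathbb R}(1-\zeta)=\pi.
$$
Take
$$
\chi(t)=\zeta\Big(\frac{t-t_1}{w}\Big)\,\zeta\Big(\frac{t-t_2}{w}\Big),\qquad w=C_0v.
$$
Then $|\chi'|\le C(1-\chi)/w$ and $|\chi''|\le C(1-\chi)/w^2$. If the absolute constant $C_0$ is large enough,
$$
(\chi D)''\le\chi+C(1-\chi)\Big(\frac vw+\frac{v^2}{w^2}\Big)\le1.
$$
Both $\chi D$ and its derivative vanish at $t_1$ and $t_2$. Its extension by zero thus belongs to $\mathcal C(E)$. Now apply (A), using $\int_E(1-\chi)\le\pi w$ and $\int_E|\chi'|\le2$. $\square$

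**Lemma 7.** *Let $\mathbf W$ be a standard Brownian motion in $\mathbb R^d$, and let $F_E=\sum_jc_jL_E(u_j^\top\mathbf W)$ be a fixed finite linear combination. Write $F_T=F_{[0,T]}$. There are finite constants $m_F$ and $\sigma_F\ge0$ such that, as $T\to\infty$,*
$$
\mathbb E F_T=m_FT+O(T^{9/20}),\qquad \frac{\operatorname{Var}F_T}{T}\to\sigma_F^2,\qquad \frac{F_T-m_FT}{\sqrt T}\to_d\mathcal N(0,\sigma_F^2).
$$

*Proof.* Let $T\ge1$ and $0<t<T$. Restrict the maximizer for $L_T(W)$ to $[0,t]$ and to $[t,T]$, and apply Lemmas 5(B) and 6(B). Together with superadditivity, this gives
$$
0\le L_{[0,T]}(W)-L_{[0,t]}(W)-L_{[t,T]}(W)\le C\xi^4T^{2/5}.
$$
Put $\beta=9/20$. The error made by splitting $F_T$ at one point therefore has $L_2$ norm at most $CT^\beta$.

Fix $1\le l\le T$. Let generation $j\ge0$ consist of the nondegenerate intervals
$$
[i2^jl,(i+1)2^jl]\cap[0,T],\qquad i=0,1,\dots
$$
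Let $S_{T,l}$ be the sum of $F_E$ over generation $0$. Then $F_T-S_{T,l}$ is the sum of the errors made in splitting generation $j$ into generation $j-1$, over those $j\ge1$ with $2^{j-1}l<T$.

Such a generation contains at most $3T/(2^jl)$ intervals. Their splitting errors depend on disjoint increments of $\mathbf W$, so they are independent. Each has $L_2$ norm at most $C(2^jl)^\beta$. Since $\beta<1/2$, summing over $j$ yields
$$
|\mathbb E(F_T-S_{T,l})|\le CT\,l^{\beta-1},\qquad \operatorname{sd}(F_T-S_{T,l})\le C\sqrt T\,l^{\beta-1/2},\tag{21}
$$
where sd denotes standard deviation.

For fixed $l$, $S_{T,l}$ is a sum of $\lfloor T/l\rfloor$ i.i.d. copies of $F_l$ and a remainder bounded in $L_2$. By (21), all limit points of $\mathbb EF_T/T$ lie within $Cl^{\beta-1}$ of $\mathbb EF_l/l$. Since $l$ is arbitrary, the limit $m_F$ exists, and $|\mathbb EF_l-m_Fl|\le Cl^\beta$.

In the same way, all limit points of $\operatorname{sd}(F_T)/\sqrt T$ lie within $Cl^{\beta-1/2}$ of $\operatorname{sd}(F_l)/\sqrt l$. Hence $\sigma_F$ exists.

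Finally, the classical central limit theorem applies to $S_{T,l}$ for fixed $l$, with limiting variance $\operatorname{Var}(F_l)/l$. Let $T\to\infty$ and then $l\to\infty$. The second bound in (21) transfers the normal limit to $(F_T-\mathbb EF_T)/\sqrt T$, and $\mathbb EF_T-m_FT=o(\sqrt T)$. $\square$

## E Technical facts

**Fact 1.** *(A) Let $k\ge0$, and suppose $D(x)-kx^2/2$ is concave on $[t-r,t+r]$, possibly taking the value $-\infty$. If every subinterval of length $r/3$ contains a point where $|D|\le m$, then*
$$
|D(t)|+r|D'(t)|\le C(kr^2+m).
$$
*In particular, one may take $m=(3/r)^{1/2}\|D\|_{L_2[t-r,t+r]}$.*

*(B) Let $k$ be a nonnegative continuous function. If two functions satisfy $D''\le k$ on $\mathbb R$ and vanish outside intervals with disjoint interiors, their sum also satisfies $D''\le k$.*

*Proof.* For (A), translate, rescale and subtract the parabola, which reduces the claim to $t=0$, $r=1$ and $k=0$. Choose points $x_1,\dots,x_4$ with $|D(x_i)|\le m$ in the intervals $[-1,-\frac23]$, $[-\frac13,0]$, $[0,\frac13]$ and $[\frac23,1]$. By concavity, the slopes on $[x_2,x_3]$ lie between those of the chords over $[x_1,x_2]$ and $[x_3,x_4]$. Both chord slopes are at most $6m$ in absolute value, and the claim follows.

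For (B), each second derivative is a measure carried by the corresponding interval, and neither has a positive atom. $\square$

**Fact 2** (Kim and Samworth, 2016, Theorem 5, in the likelihood form recorded by Kim, Guntuboyina and Samworth, 2018, and Samworth, 2018). *If $Y_1,\dots,Y_m$ are i.i.d. from $f$, then, as $m\to\infty$,*
$$
\sup_{f\in\mathcal{LC}}\mathbb E_f\Big[\ell(Y)-\sum_{i=1}^m\log f(Y_i)\Big]=O(m^{1/5}).
$$

**Fact 3** (Komlós, Major and Tusnády, 1975). *A uniform sample $U_1,\dots,U_n$ on $[0,1]$ and a standard Brownian motion $\mathbb W$ can be constructed so that*
$$
\sup_{0\le u\le1}\Big|\#\{i:U_i\le u\}-nu-\sqrt n\,\{\mathbb W(u)-u\mathbb W(1)\}\Big|=O_p(\log n).
$$
*Moreover, with probability tending to one, every interval $E\subset[0,1]$ satisfies*
$$
\big|\#\{i:U_i\in E\}-n|E|\big|\le C\log n\,\big(1+\sqrt{n|E|}\big).
$$

The second statement follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, a union bound, and monotonicity of the counts. By the encoding used in Lemma 2, it also applies to observations that carry a sign.
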